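# What Dispersion-Corrected Subgroup Discovery Finds in Random Data: A Sharp Recovery Threshold and Its Computational Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Dispersion correction was introduced into subgroup discovery to lower the error of the reported groups. We ask what it does to the ability to tell a real subgroup from noise, assuming independent target values with positive continuous densities and exponentially bounded tails. Although the corrected objective of Boley et al. is linear in the subgroup size, its unnormalized maximum over any $N=e^{o(n)}$ fixed subgroups of $n$ noise values is at most $(C+o(1))\ln N$ with high probability as $N\to\infty$. For standard normal noise, $C=\frac12\sqrt{\pi(\pi-2)}$. The optimum recovers a describable planted subgroup with higher median, lower dispersion, and bounded likelihood ratio up to $O(\ln N)$ individuals, if its size lies between a large multiple of $\ln N$ and $n/2$.

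In a model of random conjunctions, the constant $C$ is attained, and we determine the sharp size threshold for recovery. In that model, every fixed weaker correction, including none, has a noise level of order $\sqrt{n\ln n}$. The gain has a price. On noise, branch-and-bound with the tight optimistic estimator expands $N^{1-o(1)}$ instead of $N^{1/2+o(1)}$ nodes. Moreover, under the planted clique hypothesis, the corrected objective is hard to approximate on random inputs on which the uncorrected one can be maximized in polynomial time.

## 1 Introduction

Subgroup discovery (Klösgen 1996; Wrobel 1997) searches a language of descriptions for a subpopulation $Q$ of a population $P$ in which some target variable is unusually distributed. For numerical targets, classic objective functions multiply the size of $Q$ by the shift of its central tendency. Boley et al. (2017) observed that this favors scattered groups, and they proposed to discount the size by the group's dispersion. Up to a common factor, their uncorrected and corrected objectives are the cases $\lambda=0$ and $\lambda=1$ of

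$$
T_\lambda(Q)=|Q|\left(1-\lambda\,\frac{\mathtt{amd}(Q)}{\mathtt{amd}(P)}\right)_+\big(\mathtt{med}(Q)-\mathtt{med}(P)\big)_+ , \tag{1}
$$

where $\mathtt{amd}$ is the mean absolute deviation from the median. They gave a linear time algorithm for the tight optimistic estimator of $T_1$ and showed empirically that its optima have smaller errors.

However, a rich language contains striking subgroups even if the target is pure noise (Duivesteijn and Knobbe 2011; van Leeuwen and Ukkonen 2016). A real subgroup is the optimum only if it beats all of these accidents, as well as all diluted versions of itself. This raises a question that does not seem to have been asked for dispersion-corrected objectives: *how large must a real subgroup be for the optimum to find it?*

Since Eq. (1) is linear in the size, one may expect large noise groups to dominate for every $\lambda\le1$. This is true for $\lambda<1$, but not for $\lambda=1$. In a noise group of size $q$, both brackets of Eq. (1) are then of order $q^{-1/2}$, and the size cancels. The corrected objective thus behaves like a log-likelihood ratio.

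In this paper (Sec. 3), we work out the consequences for independent targets whose laws have positive continuous densities and an exponential moment. Let the population have $n$ members and the language $N$ distinct extensions. Suppose one of these extensions follows a law $G$ that has a higher median and a lower dispersion than the noise law $F$, with $dG/dF$ bounded. We show for arbitrary languages that the optimum of $T_1$ finds this subgroup up to $O(\ln N)$ individuals, provided its size lies between a large multiple of $\ln N$ and $n/2$ (Thm. 5).

For conjunctions of polynomially many random Boolean attributes and one ordinal attribute, we locate the transition exactly (Thm. 10). It occurs at size

$$
\frac{C(F)}{u(G)}\,\ln N,\qquad\text{where}\quad C(F)=\sup_H\frac{u(H)}{\mathrm{KL}(H\|F)} \tag{2}
$$

and $u(H)$ is the score per member of a large group with law $H$. Above this size the optimum is essentially the planted subgroup, and below it the two are almost disjoint. For instance, a subgroup with law $\mathcal N(1,1/4)$ in standard normal noise is found from about $1.89\ln N$ members on, while no method can even detect it below about $1.22\ln N$. In this model $\ln N$ is of order $\ln^2 n$. In contrast, for every fixed $\lambda<1$ the optimum misses planted subgroups of size $n^{1/2-\epsilon}$ (Thm. 3).

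We then turn to the cost (Sec. 4). The correction leaves the asymptotic cost of a search node unchanged, but on noise it roughly squares the number of nodes (Thm. 11). Under the planted clique hypothesis, it also turns an optimization problem that is easy on certain random inputs into one that is hard to approximate on them (Thm. 12).

The closest earlier work concerns scan statistics. Logarithmic laws with an entropic constant go back to Erdős and Rényi (1970); see Kabluchko and Wang (2014) for standardized sums. Detection thresholds are known for scans that are designed as tests (Addario-Berry et al. 2010; Arias-Castro et al. 2011), including permutation and rank scans (Arias-Castro et al. 2018). For normal means, Liu and Arias-Castro (2019) localize submatrices, and Chitra et al. (2021) relate the bias of the estimated anomaly size to the number of candidate sets. Within subgroup discovery, Yang et al. (2026) characterize the optima of the Kullback–Leibler divergence at the population level. None of these results covers Eq. (1), which is a product of two nonlinear statistics and contains no standardization by size. We borrow three proof techniques from the literature and credit them where they are used.

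## 2 Subgroup Discovery on Random Data

In this section we fix the optimization problem and the data model, and we collect two basic estimates. We write $(x)_+=\max\{x,0\}$, and "whp" means with probability tending to $1$ as $n\to\infty$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the laws and on other fixed parameters, but not on $n$ or the language. Appendix C lists the main symbols.

### 2.1 Objective functions and branch-and-bound

Let $P=\{1,\dots,n\}$ be the **population**, with target values $y_1,\dots,y_n$. Where convenient, a subset stands for the multiset of its values. We identify a **description language** with the family $\mathcal L$ of its non-empty extensions and put $N=|\mathcal L|$.

The **median** $\mathtt{med}(Q)$ of $q$ values is the $\lceil q/2\rceil$-th smallest of them. Further,

$$
\mathtt{smd}(Q)=\sum_{y\in Q}|y-\mathtt{med}(Q)|=\min_z\sum_{y\in Q}|y-z|,\qquad \mathtt{amd}(Q)=\mathtt{smd}(Q)/q .
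$$

We abbreviate $m_P=\mathtt{med}(P)$, $d_P=\mathtt{amd}(P)$, and $T=T_1$. The objectives $f_0$ and $f_1$ of Boley et al. are $T_0$ and $T_1$ divided by $n(\max P-m_P)$. This factor affects neither the optima nor the search.

The **tight optimistic estimator** is $\hat T_\lambda(Q)=\max\{T_\lambda(R):\emptyset\ne R\subseteq Q\}$ (Grosskreutz et al. 2008; Lemmerich et al. 2016). We consider exact best-first branch-and-bound over closed conjunctions. Its search tree has one node per extension, and children are subsets of their parent.

This algorithm expands every node with $\hat T_\lambda(Q)>\max_{\mathcal L}T_\lambda$, because neither the node nor its ancestors can be pruned. It expands only nodes with $\hat T_\lambda(Q)\ge\max_{\mathcal L}T_\lambda$, because the queue contains an ancestor of an optimum until an optimum is found.

### 2.2 Noise and planted subgroups

For a law $H$ on $\mathbb R$, we write $H(z)$ for its distribution function, $\mathtt{med}(H)$ for its smallest median, and $\mathtt{amd}(H)=\mathbb E_H|Y-\mathtt{med}(H)|$.

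**Definition 1.** A law is **regular** if it has a positive continuous density on $\mathbb R$ and $\mathbb E\,e^{s|Y|}<\infty$ for some $s>0$. Given a regular **noise law** $F$, let

$$
u(H)=\left(1-\frac{\mathtt{amd}(H)}{\mathtt{amd}(F)}\right)_+\big(\mathtt{med}(H)-\mathtt{med}(F)\big)_+ .
$$

A **signal law** is a regular law $G$ with $u(G)>0$ and $dG/dF\le B$ for some constant $B$.

For standard normal noise, every normal law with positive mean and variance below $1$ is a signal law. The laws $F$ and $G$ are fixed throughout. Shifting and rescaling the targets multiplies all scores by the same factor. Hence we assume $\mathtt{med}(F)=0$ and $\mathtt{amd}(F)=1$, except when we treat concrete laws, and we put $\Delta=\mathtt{med}(G)$.

A set $S\subseteq P$ is **planted** if the targets are independent, with law $G$ on $S$ and law $F$ elsewhere. **Pure noise** is the case $S=\emptyset$, in which $G$ plays no role. The language is fixed before the targets are drawn. For a subgroup $Q$ we always write

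$$
q=|Q|,\qquad a=|Q\cap S|,\qquad \rho=a/q .
$$

Let $m(\rho)$ and $d(\rho)$ be the median and the $\mathtt{amd}$ of the mixture $H_\rho=\rho G+(1-\rho)F$. We need two facts about these functions.

- The function $m$ increases from $0$ to $\Delta$, and $c\le m'\le K$. Indeed, $m'=(F(m)-G(m))/H_\rho'(m)$, which is continuous and positive on $[0,1]$.
- The function $d$ is concave and Lipschitz, because it is the minimum over $z\in[0,\Delta]$ of the affine functions $\rho\mapsto\mathbb E_{H_\rho}|Y-z|$.

The following lemma says that all subgroups resemble their mixtures. It is proved, like the next one, in Appendix B.

**Lemma 1.** *There is a constant $K_0$ with the following property. Let $L\ge\max\{1,\ln N\}$. With probability at least $1-Ke^{-L}$, all non-empty $Q\in\mathcal L\cup\{P,S\}$ satisfy (a)–(c).*

*(a) If $R$ is one of $Q\cap S$, $S\setminus Q$, $Q\setminus S$, and $H$ is the law of its values, then*

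$$
\begin{aligned}
\big|\#\{y\in R:y\le z\}-|R|H(z)\big|&\le\sqrt{|R|L} &&\text{for all } z,\\
\Big|\sum_{y\in R}|y-z|-|R|\,\mathbb E_H|Y-z|\Big|&\le K\big(\sqrt{|R|L}+L\big) &&\text{for } |z|\le\Delta+1 .
\end{aligned}
$$

*(b) If $q\ge K_0L$, then $|\mathtt{med}(Q)-m(\rho)|+|\mathtt{amd}(Q)-d(\rho)|\le K\sqrt{L/q}$ and $\mathtt{amd}(Q)\ge c$.*

*(c) If $q<K_0L$, then $q\,|\mathtt{med}(Q)|\le KL$.*

### 2.3 Random conjunctions

For lower bounds and running times we need a concrete language.

**Definition 2.** In the **conjunction model**, each individual has each of $p=\lceil n^\gamma\rceil$ Boolean attributes independently with probability $1/2$, where $\gamma>0$ is fixed. A selector consists of a set $\sigma$ of attributes and a threshold $t\le n$ on the index, which plays the role of an ordinal attribute. It selects the individuals $i\le t$ that have all attributes in $\sigma$.

To **plant a subgroup of expected size $k$**, put $\ell=\lfloor\log_2(n/k)\rfloor$ and $t=k2^\ell$, choose $\sigma$ uniformly among the sets of $\ell$ attributes, and let $S$ be the extension of $(\sigma,t)$.

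In this model we write $L_n=\ln p\cdot\log_2n$, which is of order $\ln^2 n$. Lemma 1 applies conditionally on the attributes and on $\sigma$.

**Lemma 2.** *The following statements hold whp in the conjunction model.*

*(a) Every conjunction of $j\le\log_2(n/\ln^3n)$ attributes selects between $0.9\,n2^{-j}$ and $1.1\,n2^{-j}$ individuals.*

*(b) We have $\ln N=(1+o(1))L_n$. If $s=n^{\beta+o(1)}\ge\ln^4n$ with fixed $\beta\in[0,1)$, then the number of extensions with at least $s$ members is $N^{1-\beta+o(1)}$.*

*(c) If a subgroup of expected size $k=\Theta(L_n)$ is planted and $\epsilon>0$ is fixed, then only $n^{O(1)}$ extensions contain at least $\epsilon k$ members of $S$.*

## 3 Noise Level and Recovery

We proceed in three steps. We first show that an incomplete correction leaves the optimum to large noise groups. We then prove that the full correction recovers subgroups of logarithmic size in every language. Finally, we determine the exact constants.

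### 3.1 The standard case: no or partial correction

It will be useful to allow arbitrary changes to a few individuals. We call an input **perturbed noise** if it arises from pure noise in the conjunction model by changing the attributes and targets of at most $\sqrt n/\ln n$ individuals, with all targets being $O(\ln n)$ in absolute value. Planting a subgroup of expected size at most $n^{1/2-\epsilon}$ produces such an input whp.

**Theorem 3.** *Fix $\lambda\in[0,1)$. There is a constant $J$ such that on perturbed noise, whp,*

$$
\max_{\mathcal L}T_\lambda=\Theta\big(\sqrt{n\ln n}\big),
$$

*and every maximizer has $\Omega(n)$ members and is described by at most $J$ attributes and a threshold.*

*Proof.* Put $r=\sqrt n/\ln n$. Consider a family of selectors with at most $e^L$ unperturbed extensions, where $L\le2L_n$. By Lemma 1(a), each of their perturbed extensions $Q$ satisfies, for all $z$,

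$$
\big|\#\{y\in Q:y\le z\}-qF(z)\big|\le\sqrt{(q+r)L}+r .
$$

If $q\ge K(L+r)$, this gives $q|\mathtt{med}(Q)|\le K(\sqrt{qL}+r)$. Otherwise $q|\mathtt{med}(Q)|\le K(L+r)\ln n\le K\sqrt n$. The family $\{P\}$ with $L=\sqrt{\ln n}$ yields in particular $n|m_P|=o(\sqrt{n\ln n})$. Therefore

$$
T_\lambda(Q)\le K\sqrt{qL}+o\big(\sqrt{n\ln n}\big). \tag{3}
$$

For selectors with $j\le\lceil2\log_2\ln n\rceil$ attributes we take $L=(j+1)\ln(np)$. The failure probabilities sum to $o(1)$, and Lemma 2(a) gives $q\le2n2^{-j}$. So the first term of Eq. (3) is at most $K\sqrt{(j+1)2^{-j}\,n\ln n}$. For all longer selectors we take $L=2L_n$. Then $q\le2n/\ln^2n$, and the first term is $O(\sqrt n)$. All claims follow once we exhibit a score of at least $c\sqrt{n\ln n}$.

Let $z=\theta\sqrt{\ln n/n}$ with a small constant $\theta>0$, and condition on the unperturbed targets. Whp the number $n_-$ of targets that are at most $z$ is at most $n/2+K\theta\sqrt{n\ln n}$. For a single attribute, let $Z$ be the number of selected values above $z$ minus the number of the other selected values, before the perturbation.

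The variable $Z+n_-$ is binomial with parameters $n$ and $1/2$. By Stirling's formula, $Z>2r$ has probability at least $n^{-K\theta^2}$, which exceeds $p^{-1/2}$ for small $\theta$. Since the attributes are independent, whp one of them has $Z>2r$.

The perturbed extension $Q$ of that attribute then has median above $z$ and $q\ge n/3$. Both $\mathtt{amd}(Q)$ and $d_P$ are $1+o(1)$, by Lemma 1(b) and because the perturbation changes them by $O(r\ln n/n)$. Hence $T_\lambda(Q)\ge(1-\lambda-o(1))(z-m_P)\,n/3\ge c\sqrt{n\ln n}$. ∎

Overcorrecting has a different defect. Suppose $\lambda>1$ and $\mathtt{amd}(G)>\mathtt{amd}(F)/\lambda$. Then, by the law of large numbers, a planted set with $|S|\to\infty$ and $|S|=o(n)$ has score zero whp. From now on we consider $\lambda=1$.

### 3.2 The dispersion-corrected objective on arbitrary languages

The central observation is that dilution does not pay. Adding noise to a group increases its size, but by the concavity of $d$ it costs at least as much in dispersion, and it also lowers the median. To state this, let

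$$
\alpha=|S|/n\le1/2,\qquad \eta=1-d(1)/d(\alpha).
$$

Concavity gives $d(\alpha)\ge(1+d(1))/2$. Since $d(1)<1$, we have $\eta\ge c$.

**Proposition 4.** *Let $n\ge K_0L$. On the event of Lemma 1, every $Q\in\mathcal L$ satisfies*

$$
T(Q)\le a\,\eta\,\big(m(\rho)-m(\alpha)\big)_++K\big(\sqrt{aL}+L\big).
$$

*In particular, $\max_{\mathcal L}T\le KL$ on pure noise. If $|S|\ge K_0L$, then also*

$$
T(S)\ge|S|\,\eta\,\big(\Delta-m(\alpha)\big)-K\sqrt{|S|L}.
$$

*Proof.* If $q<K_0L$, then $T(Q)\le q|\mathtt{med}(Q)|+q|m_P|\le KL$. Otherwise, Lemma 1(b) for $Q$ and $P$ gives, with $\delta=K\sqrt{L/q}$,

$$
T(Q)\le q\left(1-\frac{d(\rho)}{d(\alpha)}+\delta\right)_+\big(m(\rho)-m(\alpha)+\delta\big)_+ .
$$

Suppose first that $\rho<\alpha$. Then the last factor is at most $\delta$, and it vanishes unless $\alpha-\rho\le K\delta$. As $d$ is Lipschitz, $T(Q)\le Kq\delta^2\le KL$.

Now suppose that $\rho\ge\alpha$. Concavity yields

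$$
1-\frac{d(\rho)}{d(\alpha)}\le\eta\,\frac{\rho-\alpha}{1-\alpha}\le\eta\rho .
$$

We multiply out and use $m(\rho)-m(\alpha)\le K\rho$. The terms that contain $\delta$ sum to at most $Ka\delta+q\delta^2\le K(\sqrt{aL}+L)$. The bound on $T(S)$ follows from Lemma 1(b) with $\rho=1$. ∎

The leading term of the upper bound is largest exactly for $Q=S$. A finer comparison near $S$, given in Appendix A, turns this into an error bound that does not grow with $|S|$.

**Theorem 5.** *There are constants $c,K>0$, depending only on $F$ and $G$, with the following property. Let $\mathcal L$ be any language that contains the planted set $S$, let $L\ge\max\{1,\ln N\}$, and suppose $KL\le|S|\le n/2$. Then, with probability at least $1-Ke^{-cL}$, every maximizer $Q$ of $T$ satisfies*

$$
|Q\triangle S|\le KL .
$$

No method achieves an error of smaller order for all languages. To see this, take disjoint sets $S_0$ and $A_0$, the language $\{S_0\cup A:A\subseteq A_0\}$, and a uniformly random $S$ in it. Any method misclassifies each of the $\log_2N$ members of $A_0$ with probability at least $(1-\|F-G\|_{\mathrm{TV}})/2>0$.

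The theorem also fails for all uncorrected scores $|Q|^\beta(\mathtt{med}(Q)-m_P)_+$ with $\beta>0$. Take $F=\mathcal N(0,1)$ and $G=\mathcal N(1,s^2)$, and let the language consist of $S$ and a superset of twice its size. We have $m(1/2)\to1$ as $s\to0$, so $2^\beta m(1/2)>1$ for a small fixed $s$. The superset then wins whp whenever $|S|\to\infty$ and $|S|=o(n)$.

### 3.3 Reaching the exact constant: a sharp threshold

We define the **noise constant** $C=C(F)$ by Eq. (2), where the supremum ranges over all laws $H\ne F$ with bounded density $dH/dF$. The next statement, proved in Appendix B, reduces it to a one-dimensional problem.

**Proposition 6.** *Let $F$ be regular with median $0$ and $\mathtt{amd}(F)=D$. For $s,z>0$ put*

$$
A_\pm(s,z)=\mathbb E_F\Big[e^{sz(1-|Y-z|/D)}\,\mathbf 1\{\pm(Y-z)>0\}\Big].
$$

*Then $C(F)\le1/s$ if and only if $4A_+(s,z)A_-(s,z)\le1$ for all $z>0$. For the standard normal law, $C=\frac12\sqrt{\pi(\pi-2)}\approx0.947$. For the Laplace law with density $e^{-|y|}/2$, $C=1$.*

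We first show that $C$ bounds the score of every group that contains little signal.

**Lemma 7.** *Let $L\ge\ln N$ with $L\to\infty$ and $L=o(n)$, and let $|S|=O(L)$. Then whp all $Q\in\mathcal L$ satisfy*

$$
T(Q)\le C\,(L+a\ln B)+o(L).
$$

*Proof.* We may assume $C<\infty$. We bound the score for a fixed center, then for all centers, and finally account for the empirical values $m_P$ and $d_P$.

Fix $Q$ and $z,\tau>0$. Let $E$ be the event that

$$
\mathtt{med}(Q)\ge z\quad\text{and}\quad z\sum_{y\in Q}\big(1-|y-z|\big)\ge\tau .
$$

Suppose that $E$ has probability $p_E>0$ on pure noise. Following Csiszár (1984), let $\nu$ be the joint law of the $q$ values conditioned on $E$, and let $H$ be their common marginal. Then $dH/dF\le1/p_E$ and

$$
\ln(1/p_E)=\mathrm{KL}(\nu\|F^q)=\mathrm{KL}(\nu\|H^q)+q\,\mathrm{KL}(H\|F)\ge q\,\mathrm{KL}(H\|F).
$$

On $E$, more than half of the values are at least $z$, so $\mathtt{med}(H)\ge z$. Also $\mathtt{amd}(H)\le\mathbb E_H|Y-z|\le1-\tau/(qz)$. Hence $u(H)\ge\tau/q$, and the definition of $C$ gives $p_E\le e^{-\tau/C}$. With $S$ planted, the probability of $E$ is therefore at most $B^ae^{-\tau/C}$.

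Next put $W=(q-\mathtt{smd}(Q))_+$, $\mu=(\mathtt{med}(Q))_+$, and $\xi=\sqrt{qL}+L$. Since $a=O(L)$, parts (b) and (c) of Lemma 1 show that whp

$$
W\le K\xi\quad\text{and}\quad q\mu\le K\xi\qquad\text{for all }Q\in\mathcal L. \tag{4}
$$

Round $\mu$ down to a multiple $z$ of $1/\xi$. By Eq. (4), $z$ lies in a deterministic set of at most $K\xi^2/q\le KL^2$ numbers. If $\mu W>0$, then

$$
z\sum_{y\in Q}\big(1-|y-z|\big)\ge z\,(W-q/\xi)\ge\mu W-W/\xi-q\mu/\xi\ge\mu W-K .
$$

Choose $\tau=C(L+a\ln B+\sqrt L)$. Summed over all $Q$ and all positive candidates $z$, the events $E$ have probability at most $KL^2e^{-\sqrt L}=o(1)$. Thus whp $\mu W\le\tau+K$ for all $Q$.

Finally, let $\delta=|m_P|+|d_P-1|$. Lemma 1 for the language $\{P\}$, with $\sqrt L$ in place of $L$, gives whp

$$
\delta\le K\big(L/n+L^{1/4}/\sqrt n\big)=o\big(\sqrt{L/n}\big).
$$

If $T(Q)>0$, then $\mathtt{smd}(Q)<qd_P$, and so $q-\mathtt{smd}(Q)/d_P\le W+q\delta$. By Eq. (4),

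$$
T(Q)\le(W+q\delta)(\mu+\delta)\le\mu W+K\xi\delta+q\delta^2=\mu W+o(L). \qquad ∎
$$

For the matching lower bound we show that a small planted subgroup is invisible. Whatever can be seen after planting it must then already be present in pure noise. The proof is in Appendix B.

**Lemma 8.** *Fix $\epsilon>0$ and a law $H\ne F$ with bounded $dH/dF$. In the conjunction model, plant a subgroup with law $H$ and expected size $k\le(1-\epsilon)L_n/\mathrm{KL}(H\|F)$. Then the total variation distance between the resulting data and pure noise tends to $0$.*

**Theorem 9.** *For every regular $F$ we have $0<C(F)<\infty$. On pure noise, the following holds whp.*

*(a) For any languages with $N\to\infty$ and $\ln N=o(n)$, we have $\max_{\mathcal L}T\le(C+o(1))\ln N$.*

*(b) In the conjunction model, $\max_{\mathcal L}T=(C+o(1))\ln N$.*

*Proof.* Conditioning $F$ on $[1,3/2]$ gives a law with $u>0$, so $C>0$. Take any $H$ with bounded $dH/dF$ and $u(H)>0$, and let $k'=\lfloor(1-\epsilon)L_n/\mathrm{KL}(H\|F)\rfloor$. If a subgroup with law $H$ and expected size $k'$ is planted, then by the law of large numbers there is whp an extension $Q_0$ with

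$$
|Q_0|=(1+o(1))k',\qquad \mathtt{med}(Q_0)\ge\mathtt{med}(H)-o(1),\qquad \mathtt{amd}(Q_0)\le\mathtt{amd}(H)+o(1). \tag{5}
$$

By Lemma 8, such an extension also exists whp on pure noise. Since $m_P\to0$ and $d_P\to1$ in probability,

$$
T(Q_0)\ge(1-\epsilon-o(1))\,\frac{u(H)}{\mathrm{KL}(H\|F)}\,L_n . \tag{6}
$$

Proposition 4 bounds the left side by $KL_n$, where $K$ does not depend on $H$. Hence $C$ is finite. The lower bound in (b) follows from Eq. (6) and Lemma 2(b). The upper bounds follow from Lemma 7. ∎

We can now answer the question from the introduction. By Lemma 2(c), only few subgroups overlap the planted one substantially. The competition is therefore between $S$ and the best noise group.

**Theorem 10.** *In the conjunction model, plant a subgroup $S$ with signal law $G$ and expected size $k=\lfloor\kappa L_n\rfloor$, where $\kappa>0$ is fixed. Let $\kappa^*=C(F)/u(G)$.*

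*(a) If $\kappa>\kappa^*$, then whp every maximizer $Q$ of $T$ satisfies $|Q\triangle S|=O(\ln n)=o(k)$.*

*(b) If $\kappa<\kappa^*$, then whp every maximizer $Q$ of $T$ satisfies $|Q\cap S|=o(k)$.*

*Proof.* Fix $\epsilon\in(0,1)$ and let $\mathcal L'=\{Q\in\mathcal L:a\ge\epsilon k\}$. Whp $|S|=(1+o(1))k$, so $S\in\mathcal L'$. By Lemma 2(c), we can apply Proposition 4 and Theorem 5 to $\mathcal L'$ with $L=\Theta(\ln n)$. Since $\alpha\to0$, they show that

$$
\max_{\mathcal L'}T=\big(\kappa\,u(G)+o(1)\big)L_n
$$

and that every maximizer within $\mathcal L'$ differs from $S$ in $O(\ln n)$ individuals. By Lemma 7, all other extensions score at most $(C+C\epsilon\kappa\ln B+o(1))L_n$. If $\kappa u(G)>C$, a small enough $\epsilon$ gives (a).

For (b), generate pure noise first. Since $\kappa u(G)<C$, the proof of Theorem 9 provides an extension $Q_0$ as in Eq. (5) for which the right side of Eq. (6) exceeds $(\kappa u(G)+c)L_n$. Now choose $\sigma$ and redraw the targets on $S$.

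Whp no individual has more than $2p/3$ attributes. In that case $S$ meets $Q_0$ with probability at most $|Q_0|(2/3)^\ell=o(1)$. So whp the values in $Q_0$ are unchanged. As $m_P\to0$ and $d_P\to1$ still hold, Eq. (6) remains valid, and no maximizer lies in $\mathcal L'$. This is true for every fixed $\epsilon$, which proves (b). ∎

By Lemma 8, no method detects the planted subgroup if $\kappa<1/\mathrm{KL}(G\|F)$. The corrected objective uses no knowledge of $F$, $G$, or $k$, and it is within the constant factor $C(F)\,\mathrm{KL}(G\|F)/u(G)$ of this limit. For $F=\mathcal N(0,1)$ and $G=\mathcal N(1,1/4)$ we have $u(G)=1/2$ and $\mathrm{KL}(G\|F)=1/8+\ln2$, which gives the numbers in the introduction.

## 4 The Cost of Dispersion Correction

A low noise level helps recovery, but it hurts the search, because branch-and-bound prunes by comparing with the best score found. We first quantify this effect and then show that it is not specific to branch-and-bound.

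### 4.1 Size of the search tree

**Theorem 11.** *On pure noise in the conjunction model, exact best-first branch-and-bound over closed conjunctions with the tight optimistic estimator expands whp*

- *$N^{1/2+o(1)}$ nodes for $T_\lambda$ with fixed $\lambda\in[0,1)$, and*
- *$N^{1-o(1)}$ nodes for $T_1$.*

*Proof.* By Lemma 1(a), whp every extension with $q\ge\ln^4n$ has at least $cq$ values in $[1,3/2]$. These values form a subset $R$ with $\mathtt{amd}(R)\le1/2$ and $\mathtt{med}(R)\ge1$. Hence $T_\lambda(R)\ge|R|/3$ and $\hat T_\lambda(Q)\ge cq$ for all $\lambda\le1$. On the other hand, whp all targets are $O(\ln n)$ in absolute value, so $\hat T_\lambda(Q)\le Kq\ln n$ for every $Q$.

For $\lambda<1$ the optimum is $\Theta(\sqrt{n\ln n})$ by Theorem 3. By Sec. 2.1, all extensions with $q\ge\sqrt n\ln n$ are expanded, and none with $q<\sqrt n/\ln n$. For $\lambda=1$ the optimum is $O(\ln^2n)$ by Theorem 9, so all extensions with $q\ge\ln^4n$ are expanded. Lemma 2(b) counts these extensions. ∎

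The lower bounds hold for every estimator that bounds the scores of all subsets of a node, because such an estimator is at least $\hat T_\lambda$.

### 4.2 Hardness on random inputs

The **planted clique hypothesis** states that, for every fixed $\epsilon\in(0,1/2)$, no randomized polynomial time algorithm distinguishes with vanishing error a random graph $\mathcal G(v,1/2)$ from one with an added random clique on $\lceil v^{1/2-\epsilon}\rceil$ vertices. Embedding a bipartite block of the adjacency matrix into a data matrix is a standard way of using it (Berthet and Rigollet 2013; Ma and Wu 2015).

**Theorem 12.** *Let $p=n$, let $F$ be a regular law that can be sampled in polynomial time, and fix $\epsilon\in(0,1/4)$. There is a distribution of inputs, samplable in polynomial time, with the following properties.*

*(a) For every fixed $\lambda\in[0,1)$, some polynomial time algorithm returns an exact maximizer of $T_\lambda$ whp.*

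*(b) Under the planted clique hypothesis, no polynomial time algorithm returns whp a selector whose $T_1$-score is at least $n^{-1/2+2\epsilon}$ times the optimum.*

*Proof.* Given a graph on an even number $v$ of vertices, let $n=\lceil v/(F(3/2)-F(1))\rceil$ and draw $n$ targets from $F$. Whp at least $v/2$ of them lie in $[1,3/2]$. Identify $v/2$ such individuals with the first half of the vertices, and $v/2$ attributes with the second half. Let such an individual have such an attribute if the two vertices are adjacent. Decide all other entries by fair coins, and do so for all entries if there are too few suitable individuals.

For a graph from $\mathcal G(v,1/2)$, this is exactly pure noise in the conjunction model. By Theorem 9, whp all $T_1$-scores are then $O(\ln^2n)$.

Our distribution is the one obtained from a graph with a planted clique of size $w=\lceil v^{1/2-\epsilon}\rceil$. It differs from pure noise in the attributes of at most $w$ individuals, so whp it is perturbed noise. By Theorem 3, enumerating the selectors with at most $J$ attributes proves (a).

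Whp each half of the vertices contains at least $w/3$ clique vertices. The conjunction of the clique attributes selects all clique individuals. With probability at least $1-n2^{-w/3}$ it selects nobody else. All selected values then lie in $[1,3/2]$, so its $T_1$-score is at least $w/9$. An algorithm as in (b) would thus return a score of $\Omega(n^\epsilon)$. Testing whether the returned score exceeds $\ln^3n$ would distinguish the two graph distributions. ∎

The algorithm in (a) finds the optimum but does not certify it, which is consistent with Theorem 11.

## 5 Conclusion

We studied what the dispersion-corrected objective finds when the targets are independent and have regular laws. Two results are central. First, its maximum on noise is logarithmic in the size of the language, with a constant that is attained for random conjunctions (Thm. 9). Second, its optimum recovers planted subgroups with a signal law from logarithmic size on (Thm. 5), with a sharp threshold for random conjunctions (Thm. 10).

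*Concerning the use of the objective*, the weight of the correction matters more than the algorithm suggests. The linear time estimator of Boley et al. works for every positive weight. Statistically, their choice $\lambda=1$ is a critical point. Smaller fixed weights leave the optimum to noise groups of linear size, and larger ones give score zero to subgroups whose dispersion is only mildly reduced. The same sensitivity makes exhaustive search more expensive when there is nothing to find.

*Concerning limitations*, we report no experiments, and the sharp constants are asymptotic. The lower bounds and search costs are proved for independent attributes only. Subgroups that are shifted but not less dispersed have $u(G)=0$ and are not covered. The assumption on the upper tail cannot simply be dropped: conditioning $F$ on $[z,z+1/2]$ shows that this interval has probability at most $e^{-z/(2C)}$ for $z>0$, so a heavy upper tail forces $C=\infty$.

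*A natural next step* is to treat correlated attributes, for which $\ln N$ should be replaced by a measure of the language that accounts for the overlap of its extensions. Another is to estimate $C(F)$ from the data, which would turn Theorem 9 into a significance threshold that needs no repeated searches on permuted targets.

## A Proof of Theorem 5

Write $k=|S|$ and $\epsilon=\sqrt{L/k}$. We can make $\epsilon$ as small as we like by increasing the constant in the hypothesis $k\ge KL$. The constants below do not depend on that choice.

**The events used.** Besides the event of Lemma 1, we need that the values of $S$ are not too sparse just above their median. Condition on $\mathtt{med}(S)$, which lies within $K\epsilon\le1$ of $\Delta$ on the event of Lemma 1. The $\lfloor k/2\rfloor$ larger values form an independent sample from $G$ conditioned on exceeding $\mathtt{med}(S)$.

For an integer $i\le k$, each of these values falls into $(\mathtt{med}(S),\mathtt{med}(S)+i/k]$ with probability at least $ci/k$. Chernoff's bound and a sum over $i$ show that, with probability at least $1-Ke^{-cL}$,

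$$
\#\{y\in S:\mathtt{med}(S)<y\le\mathtt{med}(S)+i/k\}\ge c_1i\qquad\text{for all integers } i\in[L,k], \tag{7}
$$

where $c_1>0$ is a constant. From now on we assume both events.

**A coarse bound.** Let $Q$ be a maximizer and $h=|Q\triangle S|$. Since $T(Q)\ge T(S)$, Proposition 4 gives

$$
(k-a)\big(\Delta-m(\alpha)\big)+a\min\{\Delta-m(\alpha),\,\Delta-m(\rho)\}\le K\epsilon k .
$$

We have $\Delta-m(\alpha)\ge c$ and $\Delta-m(\rho)\ge c(1-\rho)$. It follows that $k-a\le K\epsilon k$ and then that $1-\rho\le K\epsilon$. Together with Lemma 1(b), this yields

$$
h\le K\epsilon k,\qquad|\mathtt{med}(Q)-\Delta|\le K\epsilon,\qquad|d_P-d(\alpha)|+|m_P-m(\alpha)|\le K\epsilon. \tag{8}
$$

We may assume $h\ge L$, since otherwise there is nothing to prove. We now compare the two factors of $T(Q)$ with those of $T(S)$.

**The corrected size drops linearly in $h$.** Let $V(R)=|R|-\mathtt{smd}(R)/d_P$ and $\varphi(y)=1-|y-\mathtt{med}(Q)|/d_P$. The median minimizes the sum of absolute deviations, so $\sum_{y\in S}\varphi(y)\le V(S)$. Therefore

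$$
V(Q)\le V(S)-\sum_{y\in S\setminus Q}\varphi(y)+\sum_{y\in Q\setminus S}\varphi(y).
$$

By Eq. (8), $\mathbb E_G\varphi\ge\eta-K\epsilon\ge c$. To treat $F$, put $e_F=\mathbb E_F|Y-\Delta|$, which exceeds $1$ and hence $d(1)$. We have $d(0)=1<e_F$, and $d(\alpha)\le\alpha d(1)+(1-\alpha)e_F<e_F$ for $\alpha>0$. By continuity, $e_F/d(\alpha)\ge1+c$ on $[0,1/2]$. Thus $\mathbb E_F\varphi\le-c$ for small $\epsilon$. Lemma 1(a) now gives

$$
V(Q)\le V(S)-ch+K\sqrt{hL}. \tag{9}
$$

**The median rises only slightly.** Let $i=\lceil K_2\sqrt{hL}\,\rceil$, with a constant $K_2\ge1$ to be chosen. Then $i\ge L$, and $i\le k$ if $\epsilon$ is small in terms of $K_2$. Put

$$
z=\mathtt{med}(S)+i/k,\qquad Z(R)=\#\{y\in R:y\le z\}-|R|/2 .
$$

Equation (7) gives $Z(S)\ge c_1i$. Since $z>0$, we have $F(z)\ge1/2$, and so $Z(Q\setminus S)\ge-\sqrt{hL}$ by Lemma 1(a). Moreover, $G(z)-1/2\le K(i/k+\epsilon)$. Using Eq. (8) and $h\epsilon\le\sqrt{hL}$, we obtain

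$$
Z(S\setminus Q)\le Kh\,(i/k+\epsilon)+\sqrt{hL}\le K\epsilon i+K\sqrt{hL}.
$$

Hence $Z(Q)\ge(c_1-K\epsilon)i-K\sqrt{hL}$, where $K$ does not depend on $K_2$. We first choose $K_2$ large and then $\epsilon$ small, so that $Z(Q)\ge0$. This means $\mathtt{med}(Q)\le z$, that is,

$$
\mathtt{med}(Q)\le\mathtt{med}(S)+K\sqrt{hL}/k. \tag{10}
$$

**Conclusion.** Since $T(Q)\ge T(S)>0$, both factors of both scores are positive. Also $V(Q)\le q\le2k$ and $c\le\mathtt{med}(S)-m_P\le K$. Equations (9) and (10) give

$$
\begin{aligned}
0\le T(Q)-T(S)&=\big(V(Q)-V(S)\big)\big(\mathtt{med}(S)-m_P\big)+V(Q)\big(\mathtt{med}(Q)-\mathtt{med}(S)\big)\\
&\le-ch+K\sqrt{hL}.
\end{aligned}
$$

Therefore $h\le KL$. ∎

## B Additional Proofs

*Proof (Lemma 1).* There are at most $3(N+2)$ sets $R$. For each of them, the first inequality of (a) fails with probability at most $2e^{-2L}$ by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990). By Bernstein's inequality for sub-exponential variables, the same is true of the second inequality at $z=0$.

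The expression inside the absolute value of the second inequality has derivative $2(\#\{y\in R:y\le z\}-|R|H(z))$ for almost all $z$. Integrating the first inequality therefore extends the second to $|z|\le\Delta+1$. This proves (a).

Adding (a) for $Q\cap S$ and $Q\setminus S$ shows that the empirical distribution function of $Q$ is within $2\sqrt{L/q}$ of $H_\rho$. The density of $H_\rho$ is at least $c$ on $[-1,\Delta+1]$. For $q\ge K_0L$ with large $K_0$, this gives $|\mathtt{med}(Q)-m(\rho)|\le K\sqrt{L/q}\le1$.

The second inequality of (a) at $z=\mathtt{med}(Q)$ then gives the bound on $|\mathtt{amd}(Q)-d(\rho)|$, because $z\mapsto\mathbb E_{H_\rho}|Y-z|$ is $1$-Lipschitz. As $d$ is bounded away from zero, so is $\mathtt{amd}(Q)$ for large $K_0$. This proves (b).

For (c), at least half of the values satisfy $|y|\ge|\mathtt{med}(Q)|$. Thus $q|\mathtt{med}(Q)|\le2\sum_{y\in Q}|y|\le K(q+L)$. ∎

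*Proof (Lemma 2).* (a) By Chernoff's bound, each conjunction violates the claim with probability at most $2e^{-c\ln^3n}$. There are $e^{O(\ln^2n)}$ such conjunctions.

(b) Let $j=\lfloor\log_2(n/s)\rfloor-1$. By (a), every conjunction of $j$ attributes selects at least $s$ individuals. These extensions are distinct. Otherwise, adding an attribute to one of the conjunctions would leave its extension unchanged, contradicting (a). Conversely, a selector with at least $s$ members has at most $j+2$ attributes. The number of extensions with at least $s$ members therefore lies between $\binom pj$ and $n(p+1)^{j+2}$. Both bounds are $e^{(1-\beta+o(1))L_n}$.

It remains to bound $N$ from above. Let $j^*=\lceil\log_2n\rceil$. The extension of a selector with more than $j^*$ attributes is a subset of the extension of some conjunction of exactly $j^*$ attributes. The latter has $(1+2^{-j^*})^n\le e$ subsets in expectation. So $\mathbb EN\le Kn(p+1)^{j^*}$, and Markov's inequality gives $\ln N\le(1+o(1))L_n$ whp.

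(c) Choose a constant $j$ with $2^{-j}\le\epsilon/4$. Condition on $\sigma$ and $S$, where whp $|S|\le2k$. For any $j$ attributes outside $\sigma$, the number of members of $S$ that have all of them is binomial with mean at most $\epsilon k/2$. It reaches $\epsilon k$ with probability at most $e^{-cL_n}$, and $p^je^{-cL_n}\to0$. So whp every selector in question has fewer than $j$ attributes outside $\sigma$. There are at most $n2^\ell(p+1)^j=n^{O(1)}$ such selectors. ∎

*Proof (Proposition 6).* Let $H_z$ be the law whose density with respect to $F$ is $e^{sz(1-|y-z|/D)}/(2A_+)$ above $z$ and $e^{sz(1-|y-z|/D)}/(2A_-)$ below $z$. This density is bounded, and $z$ is the unique median of $H_z$.

Any $H$ with bounded $dH/dF$ and median $z>0$ has mass $1/2$ on either side of $z$. Taking the $H$-expectation of $\ln(dH_z/dF)$ gives

$$
sz\left(1-\frac{\mathtt{amd}(H)}{D}\right)-\mathrm{KL}(H\|F)=\tfrac12\ln(4A_+A_-)-\mathrm{KL}(H\|H_z).
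$$

The right side is largest for $H=H_z$, which proves the equivalence.

For the standard normal law, $D=\sqrt{2/\pi}$. Put $\theta=sz/D$ and $\psi(x)=\ln(2(1-\Phi(x)))$, where $\Phi$ is the normal distribution function. Completing the square gives

$$
\ln(4A_+A_-)=2D\theta+\theta^2+\psi(\theta+z)+\psi(\theta-z).
$$

The hazard function $-\psi'$ is convex (Sampford 1953), with value $D$ and slope $D^2$ at $0$. Hence $\psi(x)\le-Dx-D^2x^2/2$ for $x\ge0$. For $\theta\ge z$ it follows that

$$
\ln(4A_+A_-)\le(1-D^2)\theta^2-D^2z^2 .
$$

For any fixed $s$, Taylor's theorem shows that the two sides differ by $O(z^3)$ as $z\to0$. At $s^*=D^2/\sqrt{1-D^2}$ we have $\theta\ge z$, and the right side vanishes. For $s>s^*$, the left side is positive for small $z$. Thus $C=1/s^*=\frac12\sqrt{\pi(\pi-2)}$.

For the Laplace law, $D=1$. Take $s=1$ and $z\ne1$, and put $x=z(1-z)$. Integration gives

$$
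2A_+=\frac1{1+z},\qquad 2A_-=\frac{e^x}{1+z}+\frac{e^x-1}{1-z},\qquad 4A_+A_--1=\frac{2(e^x-1-x)-zx}{(1+z)^2(1-z)} .
$$

For $z>1$, the last numerator is positive and the denominator is negative. For $z<1$, we have $2(e^x-1-x)\le x^2e^x\le zx$, because $(1-z)e^z\le1$. The case $z=1$ follows by continuity. So $C\le1$.

Conversely, $F$ conditioned on $[z,z+\epsilon]$ has $u\ge(1-\epsilon)z$ and divergence $z+\ln(2/(1-e^{-\epsilon}))$ from $F$. Letting $z\to\infty$ and then $\epsilon\to0$ gives $C\ge1$. ∎

*Proof (Lemma 8).* We use the truncated second moment method (see, e.g., Butucea and Ingster 2013). Let $g=dH/dF$, and let $B'$ be a bound on $g$. For a set $\sigma$ of $\ell$ attributes, let $\Lambda_\sigma$ be the product of $g(y_i)$ over the extension of $(\sigma,t)$. The likelihood ratio of the planted model to pure noise is the average $\Lambda$ of the $\Lambda_\sigma$. Put

$$
\tilde\Lambda_\sigma=\Lambda_\sigma\,\mathbf 1\{\ln\Lambda_\sigma\le(1-\epsilon/2)L_n\},
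$$

and let $\tilde\Lambda$ be the average of these variables. All expectations below refer to pure noise, including the attributes.

When $\sigma$ is planted, $\ln\Lambda_\sigma$ has mean $k\,\mathrm{KL}(H\|F)\le(1-\epsilon)L_n$ and variance at most $k\int g\ln^2g\,dF=O(L_n)$. Chebyshev's inequality gives $\mathbb E\tilde\Lambda\to1$.

If $\sigma$ and $\sigma'$ share $j$ attributes, the independence of the individuals yields

$$
\mathbb E\Lambda_\sigma\Lambda_{\sigma'}=\Big(1+2^{j-2\ell}\int(g-1)^2\,dF\Big)^t\le\exp\big(B'k2^{j-\ell}\big).
$$

Here $k=O(\ln^2n)$ and $\ell=(1-o(1))\log_2n$. So this bound is $1+o(1)$ uniformly for $j\le\ell-\sqrt\ell$.

The remaining pairs form a fraction of at most $2^\ell(\ell/p)^{\ell-\sqrt\ell}=e^{-(1-o(1))L_n}$ of all pairs. For them, the truncation gives $\mathbb E\tilde\Lambda_\sigma\tilde\Lambda_{\sigma'}\le e^{(1-\epsilon/2)L_n}$. Therefore $\mathbb E\tilde\Lambda^2\le1+o(1)$, and so $\mathbb E|\tilde\Lambda-1|\to0$.

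Finally, $\Lambda\ge\tilde\Lambda$ and $\mathbb E(\Lambda-\tilde\Lambda)\to0$. Hence the total variation distance $\frac12\mathbb E|\Lambda-1|$ tends to $0$. ∎

## C Summary of Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $P$, $n$ | population and its size | 2.1 |
| $\mathcal L$, $N$ | family of extensions and its size | 2.1 |
| $m_P$, $d_P$ | median and $\mathtt{amd}$ of the population | 2.1 |
| $T_\lambda$, $T$ | score with correction weight $\lambda$, and $T=T_1$ | 1, 2.1 |
| $\hat T_\lambda$ | tight optimistic estimator | 2.1 |
| $F$, $G$, $B$ | noise law, signal law, and bound on $dG/dF$ | 2.2 |
| $u(H)$, $\Delta$ | score per member under $H$, and median of $G$ | 2.2 |
| $S$ | planted subgroup | 2.2 |
| $q$, $a$, $\rho$ | size of $Q$, number of its planted members, and $a/q$ | 2.2 |
| $m(\rho)$, $d(\rho)$ | median and $\mathtt{amd}$ of $\rho G+(1-\rho)F$ | 2.2 |
| $L$ | upper bound on $\ln N$ | 2.2 |
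| $p$, $L_n$ | number of Boolean attributes, and $\ln p\cdot\log_2n$ | 2.3 |
| $\alpha$, $\eta$ | planted fraction of the population, and $1-d(1)/d(\alpha)$ | 3.2 |
| $C(F)$ | noise constant | 3.3 |
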